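# A short convergence proof for the inexact bundle method of Kiwiel and Lemaréchal

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle method of Kiwiel and Lemaréchal minimizes a convex function under a convex constraint, given a Slater point and an oracle that returns affine minorants of unknown accuracy. We give a short, self-contained proof of its convergence theorem. The argument rests on one aggregate inequality and on the two tests made by the algorithm, and needs no preliminary bound on multipliers or subgradients. Whatever the oracle errors, the optimality certificate vanishes along a subsequence as soon as the objective is bounded below at the stability centers. This is the case when the optimal value is finite and the errors at descent steps are bounded. Primal convergence in column generation follows. An example shows that the subsequence must be allowed to include subproblem solutions rejected by the noise test.

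**Keywords** Nondifferentiable optimization · Proximal bundle methods · Inexact oracles · Slater point · Column generation

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction

The problem studied in this paper is

$$f^*:=\inf\{f(u): u\in C,\ h(u)\le 0\},\tag{1.1}$$

where $C\subset\mathbb R^m$ is closed and convex, and $f,h:\mathbb R^m\to\mathbb R$ are convex, hence continuous. Throughout, a *Slater point* is given:

$$u^0\in C,\qquad h(u^0)<0.\tag{1.2}$$

The constraint is accessed through an oracle. Called at $u^j\in C$, it returns an affine function $\ell^j$ such that

$$\ell^j\le h\ \text{ on }\mathbb R^m;\qquad\text{we set}\quad h^j:=\ell^j(u^j),\quad \eta^j:=h(u^j)-h^j\ge0.\tag{1.3}$$

Equivalently, the slope of $\ell^j$ is an $\eta^j$-subgradient of $h$ at $u^j$. The errors $\eta^j$ are unknown. Note that $h^0<0$.

The method of Kiwiel and Lemaréchal [6] keeps a *stability center* $\hat u^k\in C$, a *stepsize* $t^k>0$, and a convex *model* $\check h^k:\mathbb R^m\to\mathbb R$ with $\check h^k\le h$ on $C$. Its trial point $u^{k+1}$ solves

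$$\min\Big\{f(u)+\frac1{2t^k}|u-\hat u^k|^2:\ u\in C,\ \check h^k(u)\le0\Big\}.\tag{1.4}$$

This problem has a strongly convex objective, and $u^0$ is a Slater point for it. Its solution is therefore unique, and the Karush–Kuhn–Tucker theorem [7, Sects. 23, 28] gives

$$g^k:=\frac{\hat u^k-u^{k+1}}{t^k}=b^k+\mu^k\hat a^k+\nu^k,\qquad \mu^k\ge0,\qquad \mu^k\check h^k(u^{k+1})=0,\tag{1.5}$$

with $b^k\in\partial f(u^{k+1})$, $\hat a^k\in\partial\check h^k(u^{k+1})$, and $\nu^k$ normal to $C$ at $u^{k+1}$.

The main result of [6], Theorem 5.8, concerns infinite runs with bounded oracle errors. It says that the centers are asymptotically no worse than optimal, and are feasible up to the errors made at descent steps. If $f^*$ is finite, it also provides a subsequence along which an optimality certificate vanishes and $\mu^k$ stays bounded. Our purpose is to prove this more simply. Theorem 4.4 below contains all these conclusions, and assumes nothing about the errors at null steps. No result of [6] is used.

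Section 2 introduces the ingredients and compares our argument with earlier ones. The algorithm is recalled in Sect. 3 and analyzed in Sect. 4. Section 5 deduces primal convergence for column generation, and Sect. 6 gives an example concerning the way steps are counted.

## 2 Main ideas in the paper

The constructions and the two elementary lemmas of Sects. 2.1 and 2.2 come from [6].

### 2.1 The stability center and the two tests

Let $v^k:=f(\hat u^k)-f(u^{k+1})$ be the predicted decrease. The oracle is called at $u^{k+1}$ only if the *noise test*

$$v^k\ \ge\ \frac{t^k}2|g^k|^2=\frac1{2t^k}|u^{k+1}-\hat u^k|^2\tag{2.1}$$

is passed. The trial point is then pulled toward the Slater point:

$$\check u^k:=u^0+\beta^k(u^{k+1}-u^0),\qquad \beta^k:=\frac{h^0}{h^0-\max\{h^{k+1},0\}}\in(0,1].\tag{2.2}$$

For a fixed $\kappa\in(0,1)$, the point $\check u^k$ becomes the new center if it passes the *descent test*

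$$f(\hat u^k)-f(\check u^k)\ge\kappa v^k.\tag{2.3}$$

**Lemma 2.1** *We have $h(\check u^k)\le\check\eta^k:=(1-\beta^k)\eta^0+\beta^k\eta^{k+1}$.*

*Proof* Convexity gives $h(\check u^k)\le(1-\beta^k)h^0+\beta^kh^{k+1}+\check\eta^k$, and $(1-\beta^k)h^0+\beta^k\max\{h^{k+1},0\}=0$ by (2.2). □

### 2.2 The aggregate inequality

Define the *aggregate linearization* $\hat\ell^k$ and the number $\delta^k$ by

$$\hat\ell^k(u):=\check h^k(u^{k+1})+(u-u^{k+1})\cdot\hat a^k,\qquad \delta^k:=v^k+u^{k+1}\cdot g^k.\tag{2.4}$$

Then $\hat\ell^k\le\check h^k\le h$ on $C$. The pair $(\delta^k,g^k)$ is the one written $(\hat\delta^k,\hat g^k)$ in [6].

**Lemma 2.2** *For all $u\in C$,*

$$f(u)+\mu^k\hat\ell^k(u)\ \ge\ f(u^{k+1})+(u-u^{k+1})\cdot g^k\ =\ f(\hat u^k)-\delta^k+u\cdot g^k.\tag{2.5}$$

*Proof* Put $w=u-u^{k+1}$ and add the relations $f(u)\ge f(u^{k+1})+w\cdot b^k$, $\ \mu^k\hat\ell^k(u)=\mu^kw\cdot\hat a^k$ and $0\ge w\cdot\nu^k$. The equality in (2.5) is the definition of $\delta^k$. □

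Taking first a feasible $u$ and then $u=u^0$, we obtain

$$f(u)\ge f(\hat u^k)-\delta^k+u\cdot g^k\quad\text{for all $u$ feasible in (1.1)},\tag{2.6}$$

$$0\le-\mu^kh(u^0)\le f(u^0)-f(\hat u^k)+\delta^k-u^0\cdot g^k.\tag{2.7}$$

By (2.6), the pair $(\delta^k,g^k)$ certifies the quality of $f(\hat u^k)$. The property to be established, which goes back to Kiwiel [5], is

$$\liminf_{k\to\infty}\ \max\{\delta^k,|g^k|\}=0.\tag{2.8}$$

### 2.3 Convergence analysis

As in [5,6], we distinguish three cases according to the steps that occur infinitely often. De Oliveira, Sagastizábal and Lemaréchal [2] develop a general theory of inexact bundle methods, covering many oracles and algorithms. Díaz and Grimmer [3] obtain convergence rates for unconstrained problems with exact oracles. The only proof written specifically for the present theorem that we know of is that of [6], so we compare with it.

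The difficulty there is that the center may be infeasible in (1.4), so that the usual estimates acquire a term $\mu^kh(\hat u^k)$. This term is controlled in [6] by bounding $\mu^k$ twice, in Lemma 5.1 and in Proposition 5.5, and by studying the Lagrangian of (1.4) in Lemma 5.4. In our proof the term never arises, for two reasons.

- When the noise test *fails*, it bounds $\delta^k$ from above by a concave quadratic in $g^k$. Inequality (2.7) bounds $\delta^k$ from below by an affine function of $g^k$. Comparing the two settles the noisy case.
- When the noise test *holds*, it says that the optimal value of (1.4) is at most $f(\hat u^k)$, whether or not $\hat u^k$ is feasible. During null steps this one fact bounds the optimal values, confines the trial points to a compact set, and identifies their limit.

Two further tools of [6] are dispensed with. Local boundedness of approximate subdifferentials is replaced by evaluating the newest cut at an extrapolated point, a variation on the usual proof that subgradients are locally bounded. Existence of a multiplier for (1.1) is replaced by an interpolation with $u^0$.

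We retain two known ideas. The increase of the optimal values during null steps is classical; see [1], [4, Sect. XV.3] and [6, Lemma 5.4]. Monitoring $|\hat u^k-u^0|$ along descent steps is the idea of [6, Proposition 5.6], which builds on [5].

## 3 The inexact proximal bundle method

**Algorithm 3.1** The data are $u^0$ with its oracle value $h^0$, a point $u^1\in C$, $\kappa\in(0,1)$, and $t^1\ge t_{\min}>0$.

**Step 0** (*Start*). Call the oracle at $u^1$, compute $\check u^0$ from (2.2), and choose a model $\check h^1$. Set $\hat u^1=\check u^0$, $K(1)=0$, $NA=0$, $k=1$.

**Step 1** (*Subproblem*). Solve (1.4) and obtain (1.5). Stop if $g^k=0$ and $\delta^k\le0$.

**Step 2** (*Noise test*). If (2.1) fails, make a *noise step*: set $t^{k+1}=10t^k$ and $NA=1$, keep the center, the model and $K$ unchanged, and go to Step 5.

**Step 3** (*Descent test*). Call the oracle at $u^{k+1}$ and compute $\check u^k$.

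- If (2.3) holds, make a *descent step*: set $\hat u^{k+1}=\check u^k$, $K(k+1)=k$, $NA=0$, and choose $t^{k+1}\ge t_{\min}$.
- Otherwise make a *null step*: keep the center and $K$ unchanged, and choose $t^{k+1}\in[t_{\min},t^k]$, with $t^{k+1}=t^k$ if $NA=1$.

**Step 4** (*Model*). Choose a model satisfying

$$\max\{\hat\ell^k,\ell^{k+1}\}\le\check h^{k+1}\le h\quad\text{on }C.\tag{3.1}$$

**Step 5** (*Loop*). Replace $k$ by $k+1$ and return to Step 1.

This is Algorithm 4.1 of [6], except that every solution of (1.4) receives its own index, whereas in [6] noise steps form an inner loop. Thus (2.8) ranges over all the pairs $(\delta,g)$ computed in Step 1. This is also its meaning in [6], where Proposition 5.3 uses the pairs rejected by the noise test. Section 6 shows that these pairs cannot be left out.

If the algorithm stops, then $f(\hat u^k)\le f^*$ by (2.6). From now on we assume that it does not stop. By (2.1) and (2.3), $f(\hat u^k)$ is nonincreasing. Since $\hat u^k=\check u^{K(k)}$, Lemma 2.1 gives $h(\hat u^k)\le\check\eta^{K(k)}$. We set

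$$f^\infty:=\lim_{k\to\infty} f(\hat u^k)\ge-\infty,\qquad\check\eta^\infty:=\limsup_{k\to\infty}\check\eta^{K(k)}\le+\infty.$$

Note that $\check\eta^\infty$ is finite if the oracle errors at descent steps are bounded.

## 4 Convergence

### 4.1 Finitely many descent steps, infinitely many noise steps

**Proposition 4.1** *Suppose there are finitely many descent steps and infinitely many noise steps. Then, along the noise steps, $g^k\to0$ and $\limsup\delta^k\le0$.*

*Proof* Eventually the center is a fixed point $\hat u$ and $NA$ stays equal to $1$, so $t^k\to\infty$. At such a noise step, (2.7) and the failure of (2.1) give

$$f(\hat u)-f(u^0)+u^0\cdot g^k\ \le\ \delta^k\ =\ v^k+\hat u\cdot g^k-t^k|g^k|^2\ <\ \hat u\cdot g^k-\frac{t^k}2|g^k|^2.$$

Hence $\frac{t^k}2|g^k|^2<f(u^0)-f(\hat u)+|\hat u-u^0|\,|g^k|$. Since $t^k\to\infty$, this forces $g^k\to0$. Then $\delta^k<\hat u\cdot g^k\to0$. □

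### 4.2 A tail of null steps

**Proposition 4.2** *Suppose that all steps $k\ge\bar k$ are null, with center $\hat u$. Then $u^k\to\hat u$, $g^k\to0$ and $\delta^k\to0$.*

*Proof* Let $k\ge\bar k$, so that $t^{k+1}\le t^k\le\bar t:=t^{\bar k}$. Denote by $p^k$ the optimal value of (1.4). The noise test (2.1) says that $p^k\le f(\hat u)$. Hence $u^{k+1}$ lies in

$$S:=\Big\{u:\ f(u)+\frac1{2\bar t}|u-\hat u|^2\le f(\hat u)\Big\},$$

which is compact, being a sublevel set of a continuous strongly convex function.

Put $d^k:=u^{k+2}-u^{k+1}$. By (3.1), both $\hat\ell^k$ and $\ell^{k+1}$ are nonpositive at $u^{k+2}$. Using the first of these facts in (2.5), together with $u^{k+2}-\hat u=d^k-t^kg^k$, we get

$$p^{k+1}\ \ge\ f(u^{k+1})+d^k\cdot g^k+\frac{|d^k-t^kg^k|^2}{2t^k}\ =\ p^k+\frac{|d^k|^2}{2t^k}.$$

As $p^k\le f(\hat u)$ and $t^k\le\bar t$, it follows that $d^k\to0$.

Now pass to any subsequence along which $u^{k+1}$ converges, say to $\bar u\in S$. Fix $N>0$. Since $\ell^{k+1}$ is affine and nonpositive at $u^{k+2}$,

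$$(N+1)h^{k+1}\ \le\ (N+1)\ell^{k+1}(u^{k+1})-N\ell^{k+1}(u^{k+2})\ =\ \ell^{k+1}(u^{k+1}-Nd^k)\ \le\ h(u^{k+1}-Nd^k).$$

The right-hand side tends to $h(\bar u)$, and $N$ is arbitrary, so $\limsup h^{k+1}\le0$. By (2.2), $\beta^k\to1$ and $\check u^k\to\bar u$. The failure of (2.3) then gives, in the limit,

$$f(\hat u)-f(\bar u)\le\kappa\,\big(f(\hat u)-f(\bar u)\big),$$

that is, $f(\bar u)\ge f(\hat u)$. The only point of $S$ with this property is $\hat u$.

Thus the whole sequence $u^k$ tends to $\hat u$. Consequently $v^k\to0$, $\ |g^k|\le|\hat u-u^{k+1}|/t_{\min}\to0$, and $\delta^k\to0$ by (2.4). □

### 4.3 Infinitely many descent steps

**Proposition 4.3** *Suppose there are infinitely many descent steps and $f^\infty>-\infty$. Then, along the descent steps, $g^k\to0$ and $\liminf\delta^k\le0$.*

*Proof* Along these steps, (2.1) and (2.3) give

$$\frac{\kappa t_{\min}}2|g^k|^2\le\kappa v^k\le f(\hat u^k)-f(\hat u^{k+1})\to0,$$

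so $g^k$ and $v^k$ tend to $0$. Suppose that $\liminf\delta^k>0$. Then, for some $\rho>0$, every late descent step has $(u^{k+1}-u^0)\cdot g^k=\delta^k-v^k-u^0\cdot g^k\ge\rho$. Since $|\hat u^{k+1}-u^0|\le|u^{k+1}-u^0|$ by (2.2), we obtain

$$|\hat u^k-u^0|^2=|u^{k+1}-u^0+t^kg^k|^2\ \ge\ |\hat u^{k+1}-u^0|^2+2t_{\min}\rho.$$

The other steps do not move the center, so $|\hat u^k-u^0|^2\to-\infty$, which is absurd. □

### 4.4 Synthesis

**Theorem 4.4** *Assume (1.2) and (1.3), and suppose that Algorithm 3.1 does not stop.*

1. *If $f^\infty>-\infty$, then (2.8) holds. Moreover, $f^\infty>-\infty$ whenever $f^*>-\infty$ and $\check\eta^\infty<+\infty$; in particular, whenever $f^*$ is finite and the oracle errors are bounded.*

2. *Let $f^\infty>-\infty$, and let $\mathcal K$ be any infinite index set along which $\max\{\delta^k,|g^k|\}\to0$. Then*
$$\limsup_{k\in\mathcal K}\mu^k\le\frac{f(u^0)-f^\infty}{-h(u^0)},$$
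*and $\{(\delta^k,g^k)\}_{k\in\mathcal K}$ has a cluster point $(\delta,0)$ with $\delta\le0$.*

3. *In all cases, $f^\infty\le f^*$ and $\limsup h(\hat u^k)\le\check\eta^\infty$.*

*Proof* (1) Propositions 4.1–4.3 cover all possibilities, and each yields (2.8). For the second assertion, take a finite $\eta>\check\eta^\infty$ and set $\theta:=-h(u^0)/(\eta-h(u^0))\in(0,1)$. For large $k$ we have $h(\hat u^k)\le\eta$, so $(1-\theta)u^0+\theta\hat u^k$ is feasible by convexity. Hence $f^*\le(1-\theta)f(u^0)+\theta f(\hat u^k)$, which bounds $f(\hat u^k)$ from below.

(2) Let $k\to\infty$ along $\mathcal K$ in (2.7). This gives the bound on $\mu^k$, and also shows that $\delta^k$ is bounded below on $\mathcal K$.

(3) The first inequality is trivial if $f^\infty=-\infty$. Otherwise, pass to the limit in (2.6) along a subsequence given by (2.8), and take the infimum over feasible $u$. The second inequality follows from $h(\hat u^k)\le\check\eta^{K(k)}$. □

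This contains Theorem 5.8 of [6]. It also covers an endless inner loop of noise steps, which is excluded from that theorem and treated separately in [6, Proposition 5.2].

## 5 Convergence in the primal

In column generation, one wants to solve

$$z^*:=\min\{c\cdot\lambda:\ A\lambda+b\ge0,\ \lambda\in\mathbb R^n_+\}.\tag{5.1}$$

Let $A_i$ denote the columns of $A$. The dual of (5.1) is, up to sign, problem (1.1) with

$$C=\mathbb R^m_+,\qquad f(u)=u\cdot b,\qquad h(u)=\max_{i}\,(u\cdot A_i-c_i).$$

We keep assumption (1.2) and suppose that (5.1) is feasible. By linear programming duality, $f^*=-z^*$ is finite. Let $\mu^*\ge0$ be any number such that $f+\mu^*h\ge f^*$ on $C$, for instance the sum of the entries of an optimal $\lambda$.

Call a *mixture* any convex combination of the $n$ functions $u\mapsto u\cdot A_i-c_i$, and assume that each model is a maximum of finitely many mixtures. A subgradient of such a model is a convex combination of the active slopes [4, Sect. VI.4]. So $\hat\ell^k$ is the same combination of the active pieces, and is again a mixture. The assumption is therefore preserved when pieces are deleted and when aggregates or new columns are added, as in [6, Sect. 6]. Multiplying the weights of $\hat\ell^k$ by $\mu^k$ gives the primal candidate $\lambda^k$:

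$$\mu^k\hat\ell^k(u)=u\cdot A\lambda^k-c\cdot\lambda^k,\qquad\lambda^k\ge0,\qquad\sum_i\lambda^k_i=\mu^k.\tag{5.2}$$

We can now recover Theorem 6.2 of [6].

**Theorem 5.1** *In this setting, suppose that the algorithm does not stop and that $\check\eta^\infty<+\infty$. Let $\mathcal K$ be as in Theorem 4.4(2). Then $\{\lambda^k\}_{k\in\mathcal K}$ is bounded, its cluster points lie in*

$$\Lambda:=\{\lambda\ge0:\ A\lambda+b\ge0,\ c\cdot\lambda\le z^*+\mu^*\check\eta^\infty\},$$

*and its distance to $\Lambda$ tends to $0$.*

*Proof* Boundedness follows from (5.2) and Theorem 4.4(1), (2). By (5.2), inequality (2.5) reads

$$u\cdot(A\lambda^k+b-g^k)\ \ge\ c\cdot\lambda^k+f(\hat u^k)-\delta^k\quad\text{for all }u\ge0.$$

Hence $A\lambda^k+b\ge g^k$ and $c\cdot\lambda^k\le\delta^k-f(\hat u^k)$. Also, $f^*\le f(\hat u^k)+\mu^*h(\hat u^k)$ gives $-f^\infty\le z^*+\mu^*\check\eta^\infty$. Passing to the limit shows that every cluster point lies in $\Lambda$. The last assertion then follows from boundedness. □

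## 6 An illustration: rejected subproblems must be counted

We exhibit a run with finite $f^*$, bounded errors and no endless inner loop, in which $\delta^k\ge1/2$ at every step that passes the noise test.

Write $u=(x,y)$ and take

$$f(u)=y,\qquad C=\{x\ge0,\ y\ge-1\},\qquad h(u)=1-y+\max\{-x,0\},$$

so that $f^*=1$. Let $u^0=(0,2)$, with the exact value $h^0=-1$. For $0<s\le1$, the function $L_s(u):=1-y-sx$ minorizes $h$. At $u^1=(0,0)$, let the oracle return $u\mapsto-y$; then $\eta^1=1$ and $\hat u^1=(0,0)$. Choose $\check h^1=L_1$ and $t^1=t_{\min}=1$.

Suppose that a step begins with center $(0,0)$, model $L_s$ and stepsize $s^{-2}$, as the first one does. On the feasible set of (1.4), the objective is at least $1-sx+s^2x^2/2\ge1/2>f(\hat u)$. So this is a noise step.

The next stepsize is $t=10s^{-2}$. Conditions (1.5) then hold at the trial point $(2/s,-1)$, with

$$\mu=\tfrac15,\qquad\nu=\big(0,\tfrac1t-\tfrac45\big),\qquad g=\big(-\tfrac s5,\tfrac1t\big).$$

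Here $v=1$ and $t|g|^2=\frac25+\frac1t\le\frac12$. The noise test is passed, and $\delta=\frac35-\frac1t\ge\frac12$.

Let the oracle now return $L_{s'}$ with $s'=s/\sqrt{10}$. Its error is $2/\sqrt{10}<1$ and its value is $2-2/\sqrt{10}>1$. Thus $\beta<1/2$ and $f(\check u)=2-3\beta>f(\hat u)$, so the step is null. The stepsize remains $t=(s')^{-2}$, and the model $L_{s'}$ satisfies (3.1) because $L_s\le L_{s'}$ on $C$.

We are back in the starting situation with $s'$ in place of $s$, and the pattern repeats forever. In this run, (2.8) holds only thanks to the noise steps.
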